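# Cramér-Rao Bound for Estimators Confined to the Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the Cramér-Rao bound (CRB) for unbiased estimators that, like the parameter, must lie in the constraint set. At a smooth point of the set, the least mean-square error with $n$ observations exceeds the constrained CRB by a term of the same order, $1/n$. This term is given by the Voronoi cell of the point and a Fisher-weighted mean curvature, and in white noise it vanishes precisely on minimal submanifolds. The formula extends to corners, where the whole tangent cone matters rather than its span, and it is asymptotically exact under local unbiasedness for general i.i.d. observations. In Gaussian noise, one estimator that is unbiased over the entire set attains it at all regular points of any algebraic set whose convex hull is the whole space. Without suitable analytic equations, the error at a smooth point decays instead as $1/\sqrt n$, up to a logarithm.

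## I. Introduction

The Cramér-Rao bound (CRB) is the usual yardstick for the mean-square error (MSE) of unbiased estimators [1]. For a parameter known to lie in a set $\Theta$, it gives way to the constrained CRB [2]–[5]. Do and Lozano [6] recently extended the latter to arbitrary sets, which enter the bound only through the span of their tangent cone.

One of the restrictions removed in [6] is that the estimator be *feasible*, meaning that it takes values in $\Theta$. Yet feasibility is often the purpose of a constraint: the estimate of a low-rank matrix should have low rank. What is known about feasible unbiased estimators lies at two extremes (see Table I). They obey the same bound as all other unbiased estimators [3], [4], and they generally do not exist if $\Theta$ has an extreme point [7], [6, Sec. VI-A] (see also [8]). This leaves open how accurate they can be when they do exist, as for sparse vectors, low-rank matrices, or indefinite quadratic constraints.

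**Table I. Prior art**

| Reference | Feasibility | Unbiasedness | Outcome |
|---|---|---|---|
| [2], [5], [6] | not required | in the mean | constrained CRB |
| [3], [4] | required | in the mean | the same bound |
| [7], [8] | required | in the mean | nonexistence results |
| [9], [10] | accommodated | in Lehmann's sense | bounds for that notion |
| **This paper** | required | in the mean | exact asymptotic MSE and an estimator attaining it |

This paper answers that question. At a smooth point, if the constrained CRB on the MSE is $\operatorname{tr}B/n$, then the sharp bound for feasible estimators is

$$
\frac1n\Big(\operatorname{tr}B+\sup_{v\in V}\,(-v^\top H)\Big)+o\Big(\frac1n\Big),
$$

where $H$ is a mean curvature vector and $V$ is the Voronoi cell of the point. Curvature thus enters at the leading order and, through $V$, so do remote parts of the set. This differs from curvature corrections such as [11], which concern the family of densities and not the range of the estimator.

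Several ingredients are known. Curvature is responsible for the second-order bias of a least-squares fit [12]. Mean-preserving rounding with least variance is the dual quantization of Pagès and Wilbertz [13], with counterparts for sparse vectors [14] and low-rank matrices [15]. Removing a bias by adding imaginary noise goes back to [16]. Voronoi cells of varieties are studied in [17].

Sec. II introduces the geometric notions, and Sec. III establishes the bound and its exactness under local unbiasedness. Sec. IV treats unbiasedness over the entire set. Examples follow in Sec. V, and Sec. VI concludes.

## II. The Voronoi Cell and the Curvature

Let $\Theta\subset\mathbb R^k$ be closed and not contained in a hyperplane (otherwise, pass to its affine hull). Let $\theta\in\Theta$ be a nonisolated point. The tangent cone $T$ consists of the limits of $\lambda_i(\theta_i-\theta)$ with $\lambda_i>0$ and $\theta_i\to\theta$ in $\Theta$. Write $S=\operatorname{span}T$ and $d=\dim S$, and let $\Pi$ and $\Pi^\perp$ project orthogonally onto $S$ and $S^\perp$. The letters $C$ and $c$ denote positive constants that may change from line to line.

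**Definition 1** *(Voronoi cell).* The Voronoi cell of $\theta$ and its support function are

$$
V=\{v:\ \|x-\theta\|^2\ge 2v^\top(x-\theta)\ \text{ for all }x\in\Theta\},\qquad h(\eta)=\sup_{v\in V}v^\top\eta. \tag{1}
$$

Equivalently, $v\in V$ if $\theta$ is a point of $\Theta$ nearest to $\theta+v$.

**Definition 2** *(Tame point).* The point $\theta$ is tame if $\operatorname{dist}(\theta+\varepsilon u,\Theta)=o(\varepsilon)$ as $\varepsilon\downarrow0$ for every $u\in T$, and there is a homogeneous quadratic map $Q:S\to S^\perp$ such that

$$
\Pi^\perp(x-\theta)=\tfrac12Q\big(\Pi(x-\theta)\big)+o(\|x-\theta\|^2)\quad\text{as }x\to\theta\text{ in }\Theta. \tag{2}
$$

A point is *smooth* if $\Theta$ is a $C^2$ submanifold around it. Smooth points are tame, with $T=S$ and with $Q$ the second fundamental form. The first condition in the definition holds on every semialgebraic set [18], and (2) is vacuous when $S=\mathbb R^k$. Hence all points of the sets of sparse vectors and of matrices of bounded rank are tame.

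At a tame point there is $\rho>0$ such that

$$
\|\Pi^\perp(x-\theta)\|\le\frac{\|x-\theta\|^2}{2\rho}\qquad\text{for all }x\in\Theta. \tag{3}
$$

This follows from (2) near $\theta$ and is trivial away from it. Consequently, $V$ contains the ball of radius $\rho$ in $S^\perp$.

**Definition 3** *(Rounding).* For $g\in\operatorname{conv}\Theta$, let $\varphi(g)$ be the infimum of $\mathbb E\|x-g\|^2$ over random vectors $x\in\Theta$ with mean $g$. To round $g$ is to draw $x$ from a minimizing law.

Rounding does not depend on $\theta$. Its mean-square distance to $\theta$ is $\Psi(g-\theta)$, where

$$
\Psi(a)=\|a\|^2+\varphi(\theta+a)=\inf\{\mathbb E\|x-\theta\|^2:\ x\in\Theta,\ \mathbb Ex=\theta+a\}. \tag{4}
$$

**Lemma 1.** The function $\Psi$ is convex. On the interior of $\operatorname{conv}\Theta$, a minimizing law exists and can be chosen measurably in $g$. If $\theta$ lies in that interior, then $V$ is compact and the subdifferential of $\Psi$ at $0$ is $2V$.

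*Proof.* See App. A.

## III. The Feasible CRB

Let $y_1,\dots,y_n$ be i.i.d. with score $s(y)$ at $\theta$ and finite Fisher information $J=\mathbb E[ss^\top]$. Let the columns of $U$ be an orthonormal basis of $S$, with $\mathbb E[U^\top s]=0$ as usual. Estimators may be randomized. An estimator with error $e=\hat\theta-\theta$ is *locally unbiased* if

$$
\mathbb E[e]=0,\qquad \mathbb E\Big[e\sum_i s(y_i)^\top\Big]U=U. \tag{5}
$$

These are the consequences of unbiasedness on which the constrained CRB rests [6, App. D]. They cannot hold unless $U^\top JU$ is nonsingular, which is therefore assumed, although $J$ itself may be singular. Put

$$
R=U(U^\top JU)^{-1/2},\qquad B=RR^\top .
$$

The bound of [6] then reads $\mathbb E[ee^\top]\ge B/n$.

Let $M_n^{\rm loc}(\theta)$ be the infimum of $\mathbb E\|e\|^2$ over feasible, locally unbiased estimators. At a tame point, define the *feasible CRB* as

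$$
F(\theta)=\inf_\xi\Big\{\mathbb E\|\xi\|^2+h\big(-\mathbb E\,Q(\xi)\big)\Big\}. \tag{6}
$$

The infimum runs over square-integrable $\xi$, jointly distributed with $z\sim\mathcal N(0,I_d)$, such that

$$
\xi\in T\ \text{ almost surely},\qquad \mathbb E[\xi]=0,\qquad \mathbb E[\xi z^\top]=R. \tag{7}
$$

**Theorem 1.**

- (A) If $\operatorname{conv}T\ne S$, then $nM_n^{\rm loc}(\theta)\to\infty$.
- (B) If $\operatorname{conv}T=S$ and $\theta$ is tame, then $\liminf_n nM_n^{\rm loc}(\theta)\ge F(\theta)$.
- (C) If, in addition to the conditions in (B), $\theta$ is interior to $\operatorname{conv}\Theta$, then $F(\theta)$ is finite and $nM_n^{\rm loc}(\theta)\to F(\theta)$.

*Proof.* See App. B for (A) and (B), and Apps. C and D for (C).

### A. Smooth Points

At a smooth point, (6) has a closed form. Define the Fisher-weighted mean curvature

$$
H=\mathbb E\,Q(Rz)=\sum_{j=1}^dQ(r_j),
$$

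where $r_j$ are the columns of $R$. For $J=\sigma^{-2}I$, this is $\sigma^2$ times the mean curvature vector, i.e., the trace of the second fundamental form.

**Theorem 2.** At a smooth point,

$$
F(\theta)=\operatorname{tr}B+h(-H). \tag{8}
$$

In particular, $F(\theta)=\operatorname{tr}B$ if and only if $H=0$.

*Proof.* The choice $\xi=Rz$ shows that $F$ is at most (8). Conversely, let $v\in V$. Letting $x\to\theta$ in (1) shows that $v\perp S$ and, by (2), that the quadratic form $\ell_v(u)=\|u\|^2-v^\top Q(u)$ is nonnegative on $S$. Under (7), $\xi-Rz$ lies in $S$ and is uncorrelated with $z$. Hence

$$
\mathbb E\,\ell_v(\xi)=\mathbb E\,\ell_v(Rz)+\mathbb E\,\ell_v(\xi-Rz)\ge\operatorname{tr}B-v^\top H.
$$

The supremum over $v$ gives (8). The last claim follows from $h(-H)\ge\rho\|H\|$. ∎

In white noise, therefore, the feasible and constrained CRBs coincide throughout a submanifold exactly when it is minimal. They coincide at a point for every $J$ only if $Q=0$ there.

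### B. Remarks on the Bound

A feasible estimate with tangential error $\xi/\sqrt n$ is displaced in the normal direction by about $Q(\xi)/(2n)$. For an efficient estimator this produces the bias $H/(2n)$. To cancel it, the estimator can spread further in directions where the set bends the other way, or jump to a remote part of the set with probability of order $1/n$. Either remedy adds an MSE of order $1/n$, and $h(-H)/n$ is the cost of the best combination.

The interiority condition in (C) is necessary for unbiasedness on $\Theta$ when the distributions are mutually absolutely continuous, by the argument of [7]. If $\theta$ lies on a supporting hyperplane of $\Theta$, a feasible estimator with mean $\theta$ lies in that hyperplane almost surely. It then does so under every parameter, which precludes unbiasedness.

Part (A) is a local obstruction that needs no extreme point. It applies wherever the tangent cone is a half-space, even though such a constraint leaves the constrained CRB unchanged.

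## IV. Unbiasedness over the Entire Set

The estimator behind Thm. 1(C) is tailored to one point. This section asks for unbiasedness at every point of $\Theta$, in the model

$$
y_i\sim\mathcal N(\theta,K),\qquad K=J^{-1}>0 .
$$

Let $\bar y$ be the sample mean and $w=\sqrt n(\bar y-\theta)\sim\mathcal N(0,K)$. Let $M_n(\theta)$ be the infimum of the MSE at $\theta$ over feasible estimators that are unbiased on $\Theta$. A finite MSE permits differentiation under the expectation (see App. F), so $M_n\ge M_n^{\rm loc}$.

It is assumed throughout the section that

$$
\operatorname{conv}\Theta=\mathbb R^k,\qquad \varphi(g)\le Ce^{c\|g\|^2}. \tag{9}
$$

For semialgebraic sets the first condition implies the second, since a continuous semialgebraic function on $\mathbb R^k$ grows at most polynomially [19, Prop. 2.6.2].

**Definition 4** *(Regular point).* An *equation* of $\Theta$ is an entire function $f$ on $\mathbb C^k$ that is real on $\mathbb R^k$, vanishes on $\Theta$, and satisfies $|f(x)|\le Ce^{c\|x\|^2}$ for some $C,c$. A smooth point is *regular* if the gradients of the equations at that point span $S^\perp$.

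For constraints built by adding and multiplying polynomials, exponentials and sinusoids of the coordinates, the customary full-rank condition on the gradient matrix ensures regularity.

### A. Regular Points

**Theorem 3.** Let $f=(f_1,\dots,f_p)^\top$ consist of equations of $\Theta$. There is a sequence of feasible estimators, exactly unbiased on $\Theta$ for all large $n$, such that

$$
n\,\mathbb E\|\hat\theta_n-\theta\|^2\to\operatorname{tr}B+h(-H)
$$

at every smooth point where $\partial f/\partial\theta$ has rank $k-d$. Consequently, $nM_n(\theta)\to F(\theta)$ at every regular point.

*Proof.* See App. E.

The estimator is as follows. After the normalization of $f$ described in App. E, let $G$ be its Jacobian and let $m=\lceil\log^2n\rceil$. Define the entire functions

$$
N=\sum_{j=0}^{m-1}(I-KG^\top G)^jKG^\top,\qquad \Delta=Nf,
$$

$$
q(x)=x-\Delta-N\Big(f-G\Delta+\tfrac12D^2f[\Delta,\Delta]\Big), \tag{10}
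$$

with every term evaluated at $x$. The map $q$ performs two approximate Newton steps toward $\Theta$. The estimate is obtained by rounding

$$
g(\bar y)=\mathbb E_{w'}\,q\big(\bar y+\mathrm iw'/\sqrt n\big),\qquad w'\sim\mathcal N(0,K). \tag{11}
$$

No external randomness is needed. The difference $y_1-y_2$ is independent of $\bar y$ and has a known continuous law, so it can drive the rounding.

### B. Points That Are Not Regular

Without regularity, the rate itself changes.

**Theorem 4.**

- (A) At every point, $M_n(\theta)\le\big(2\,\mathbb E\,h(w)+o(1)\big)/\sqrt n$.
- (B) At a smooth point that is not regular, $M_n(\theta)\ge c/\sqrt{n\log n}$ for large $n$.
- (C) If $\Theta$ has no nonzero equation, then (A) holds with equality. For large $n$, rounding $\bar y$ is then optimal at all points simultaneously.

*Proof.* See App. F.

At a smooth point, then, $M_n$ is either $(F+o(1))/n$ or $n^{-1/2+o(1)}$, with nothing in between. Feasible unbiased estimators asymptotically attain the constrained CRB there if and only if the point is regular and $H=0$.

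## V. Some Constraint Sets and Their Feasible CRBs

### A. Quadratic Constraints

Let $\Theta=\{x:x^\top Ax+2b^\top x+b_0=0\}$, where $A$ is symmetric with extreme eigenvalues $\lambda_{\min}<0<\lambda_{\max}$. Every point outside $\Theta$ lies on a chord parallel to one of the corresponding eigenvectors, so (9) holds. A point with $\nu=A\theta+b\ne0$ is regular.

For $\theta+e\in\Theta$, we have $2\nu^\top e=-e^\top Ae$. This gives $\nu^\top Q(u)=-u^\top Au$ and

$$
\|e\|^2-2t\nu^\top e=e^\top(I+tA)e .
$$

The lines spanned by such $e$ are dense among all lines, whereby $V=\{t\nu:I+tA\ge0\}$. Thus

$$
F=\operatorname{tr}B+\max\Big\{\frac{\operatorname{tr}(AB)}{|\lambda_{\min}|},\ -\frac{\operatorname{tr}(AB)}{\lambda_{\max}}\Big\}.
$$

**Example 1.** Take $J=I$ and the saddle $2x_3=\alpha x_1^2-\beta x_2^2$ with $\alpha\ge\beta>0$. At the origin, $\operatorname{tr}B=2$ whereas $F=1+\alpha/\beta$. The loss depends only on the ratio of the curvatures, so it can be arbitrarily large on an arbitrarily flat surface.

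**Example 2.** Take $J=I$ and the hyperbola $x_1x_2=1$. At $(1,1)$, $\operatorname{tr}B=1$ and $F=2$. Deleting the other branch changes nothing near this point, yet it makes $F$ infinite.

### B. Low-Rank Matrices

Let $\Theta$ be the set of $p\times q$ matrices of rank at most $r$, with $1\le r<\min(p,q)$. It satisfies (9), and the minors of order $r+1$ make every matrix of rank $r$ a regular point.

Work in the singular bases of such a matrix, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ in decreasing order. Tangent matrices $\xi$ have a zero lower-right block. By the Schur complement, $Q(\xi)=2\xi_{21}\Sigma^{-1}\xi_{12}$ in that block. By the Eckart-Young theorem, $V$ is the ball of spectral norm $\sigma_r$ in the same block (cf. [17]). Hence

$$
F=\operatorname{tr}B+2\sigma_r\big\|\mathbb E[\xi_{21}\Sigma^{-1}\xi_{12}]\big\|_*,\qquad \xi\sim\mathcal N(0,B),
$$

where $\|\cdot\|_*$ is the nuclear norm.

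In white noise the two blocks are independent and the excess vanishes, in agreement with the minimality of determinantal varieties [20]. In general, $2\sigma_r\|\xi_{21}\Sigma^{-1}\xi_{12}\|_*\le\|\xi\|^2$, so $F\le2\operatorname{tr}B$. The factor 2 is approached as $B$ concentrates on the matrix with ones at positions $(r,r+1)$ and $(r+1,r)$. At a matrix of rank $r$, feasibility therefore costs at most 3 dB, and this figure is sharp.

### C. Minimal Surfaces

The helicoid $x_1\sin x_3=x_2\cos x_3$ passes within a bounded distance of every point, so its $\varphi$ is bounded. For the catenoid $x_1^2+x_2^2=\cosh^2x_3$, any $g$ is in the convex hull of the circles at heights $\pm\|g\|$. Both surfaces thus satisfy (9), and both are regular and minimal everywhere. For $K=\sigma^2I$, Thm. 3 gives an exactly unbiased estimator on each surface whose MSE is $(2\sigma^2+o(1))/n$ at every point.

### D. Inequality Constraints

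A set with nonempty interior has no nonzero equation. For $\Theta=\{x:\|x\|\ge1\}$ and $\|\theta\|=1$, the cell $V$ is the segment from $0$ to $-\theta$. With $K=I$, Thm. 4(C) yields

$$
M_n(\theta)\sim\sqrt{\frac{2}{\pi n}},
$$

whereas the constrained CRB is $k/n$.

## VI. Summary and Discussion

The CRB for feasible unbiased estimators has been characterized. While the constrained CRB sees only the span of the tangent cone, its feasible counterpart depends on the cone itself, on the curvature, and on the Voronoi cell. Two caveats deserve mention.

### A. Corners

At a corner, unbiasedness over the entire set can cost more than local unbiasedness.

**Example 3.** As in [6, Sec. VI-B], let $\Theta$ be the vectors with at most one nonzero entry, with $k\ge2$, $K=I$ and $\theta=0$. The maximum-likelihood estimator has MSE $\delta/n$, where $\delta=\mathbb E\max_jz_j^2$. Under (7),

$$
k=\mathbb E[\xi^\top z]\le\mathbb E\big[\|\xi\|\max_j|z_j|\big]\le\big(\delta\,\mathbb E\|\xi\|^2\big)^{1/2}.
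$$

Equality is attained by keeping the entry of $z$ of largest magnitude and scaling it by $k/\delta$, which satisfies (7) by symmetry. Thus $F=k^2/\delta$. The constrained CRB is the geometric mean of the maximum-likelihood MSE and the feasible CRB.

Unbiasedness along the whole $j$th axis forces $\mathbb E[\hat\theta_j\mid\bar y_j]=\bar y_j$ by completeness, so $\mathbb E|\hat\theta_j|\ge\sqrt{2/(\pi n)}$. Since $\|\hat\theta\|=\sum_j|\hat\theta_j|$ for a feasible estimate,

$$
\frac{2k^2}{\pi}\le nM_n(0)\le\frac{2k^2}{\pi}+\Big(1-\frac2\pi\Big)k .
$$

The upper bound is achieved by placing $\operatorname{sign}(\bar y_j)\|\bar y\|_1$ in entry $j$ with probability $|\bar y_j|/\|\bar y\|_1$. As $\delta\ge1+2/\pi>\pi/2$, the lower bound strictly exceeds $F$. Thm. 3 therefore cannot extend to corners in general.

### B. Limitations

Sec. III covers general i.i.d. observations, but attainability with unbiasedness over the entire set has been proved only in Gaussian noise and under (9). The convergence is pointwise in $\theta$. Whether the logarithm in Thm. 4(B) is necessary has not been determined.

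## Appendix A

This appendix proves Lemma 1. Mixing two laws in (4) shows that $\Psi$ is convex. It is finite on $\operatorname{conv}\Theta-\theta$, hence continuous on the interior of that set.

By Carathéodory's theorem applied to $(x,\|x\|^2)$, laws with $k+2$ atoms suffice. Along a minimizing sequence, pass to a subsequence where the weights $\lambda_j$ converge and each atom $x_j$ either converges or tends to infinity. In the latter case $\lambda_j\|x_j\|^2$ is bounded, so $\lambda_j\to0$ and $\lambda_jx_j\to0$. The remaining atoms yield a minimizer.

Over the interior of $\operatorname{conv}\Theta$, the set of $g$ together with their optimal atoms and weights is $\sigma$-compact. A Borel set with nonempty $\sigma$-compact sections admits a Borel selection [22, Thm. 18.18], which gives measurability.

Finally, $\Psi(x-\theta)=\|x-\theta\|^2$ for $x\in\Theta$. Thus $\Psi(a)\ge2v^\top a$ for all $a$ implies $v\in V$, and the converse follows by averaging (1). Hence $\partial\Psi(0)=2V$, which is compact when $0$ is interior to the domain of $\Psi$ [21, Thm. 23.4].

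## Appendix B

This appendix proves Thm. 1(A) and (B). Let

$$
z_n=(nU^\top JU)^{-1/2}U^\top\sum_is(y_i).
$$

It has zero mean and identity covariance, and converges in law to $z$. Hence $\|z_n\|^2$ is uniformly integrable. For $\xi_n=\sqrt n\,e$, condition (5) becomes

$$
\mathbb E[\xi_n]=0,\qquad \mathbb E[\xi_nz_n^\top]=R. \tag{12}
$$

Suppose that feasible estimators satisfy (12) and $\mathbb E\|\xi_n\|^2\to L<\infty$ along a subsequence. By tightness and Skorokhod's representation, we may assume that $(\xi_n,z_n)\to(\xi,z)$ almost surely. Since $\theta+\xi_n/\sqrt n\in\Theta$, the limit lies in $T$, and it is square-integrable by Fatou's lemma. Both $\xi_n$ and $\xi_nz_n^\top$ are uniformly integrable, the latter by the Cauchy-Schwarz inequality. Therefore $\xi$ satisfies (7).

If $\operatorname{conv}T\ne S$, some nonzero $\nu\in S$ satisfies $\nu^\top u\le0$ on $T$. Then $\nu^\top\xi$ is nonpositive with zero mean, so it vanishes and $\nu^\top R=0$. This is impossible because the columns of $R$ span $S$, which proves (A).

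If $\operatorname{conv}T=S$, take $v\in V$. From (1), $v^\top u\le0$ on $T$, and so $v\perp S$. By (1) and (2),

$$
0\le\|\xi_n\|^2-2\sqrt n\,v^\top\xi_n\ \longrightarrow\ \|\xi\|^2-v^\top Q(\xi)
$$

almost surely. As $\mathbb E[\xi_n]=0$, Fatou's lemma gives $L\ge\mathbb E\|\xi\|^2-v^\top\mathbb E\,Q(\xi)$. The supremum over $v$ proves (B).

## Appendix C

The following lemma gives the cost of rounding near $\theta$. For $u\in S$ and $\eta\in S^\perp$, set

$$
\Psi_\varepsilon(u,\eta)=\varepsilon^{-2}\Psi(\varepsilon u+\varepsilon^2\eta),\qquad \Psi_0=\limsup_{\varepsilon\downarrow0}\Psi_\varepsilon .
$$

**Lemma 2.** Under the conditions of Thm. 1(C):

- (a) $\Psi_0(u,\eta)\le\|u\|^2+h\big(2\eta-Q(u)\big)$ for $u\in T$.
- (b) $\Psi_0$ is finite and convex, and $\limsup_n\Psi_{\varepsilon_n}(u_n,\eta_n)\le\Psi_0(u,\eta)$ whenever $(\varepsilon_n,u_n,\eta_n)\to(0,u,\eta)$.
- (c) $\Psi(a)\le C(\|\Pi a\|^2+\|\Pi^\perp a\|)$ for small $a$. Hence $\Psi_0(u,\eta)\le C(\|u\|^2+\|\eta\|)$ everywhere.

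*Proof.* Fix $u\in T$. By tameness there are $a_\varepsilon\in\Theta-\theta$ with

$$
\Pi a_\varepsilon=\varepsilon u_\varepsilon,\quad u_\varepsilon\to u,\qquad \Pi^\perp a_\varepsilon=\tfrac12\varepsilon^2Q(u)+o(\varepsilon^2).
$$

Let $p_\varepsilon$ be a subgradient of $\Psi$ at $\varepsilon u_\varepsilon+\varepsilon^2\eta$. Since $\Psi(a_\varepsilon)=\|a_\varepsilon\|^2$,

$$
\Psi(\varepsilon u_\varepsilon+\varepsilon^2\eta)\le\|a_\varepsilon\|^2+\varepsilon^2p_\varepsilon^\top\big(\eta-\tfrac12Q(u)+o(1)\big).
$$

As $\Psi$ is Lipschitz near $0$, the $p_\varepsilon$ are bounded, and their limit points lie in $\partial\Psi(0)=2V$. Hence

$$
\limsup_{\varepsilon\downarrow0}\Psi_\varepsilon(u_\varepsilon,\eta)\le\|u\|^2+h\big(2\eta-Q(u)\big). \tag{13}
$$

Because $\operatorname{conv}T=S$, any closed ball in $S\times S^\perp$ is interior to the convex hull of finitely many points $(u,\eta)\in T\times S^\perp$. For small $\varepsilon$, it also lies in the convex hull of the corresponding points $(u_\varepsilon,\eta)$. By (13), the nonnegative convex functions $\Psi_\varepsilon$ are thus uniformly bounded on each ball for small $\varepsilon$. They are therefore uniformly Lipschitz on each smaller ball [21, Thm. 10.6].

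This gives (b), and it turns (13) into (a). For (c), apply the bound on the unit ball with $\varepsilon^2=\|\Pi a\|^2+\|\Pi^\perp a\|$. ∎

## Appendix D

This appendix proves Thm. 1(C).

*Finiteness.* Write each column of $R$, and its negative, as a sum of vectors in $T$. Splitting the entries of $z$ into positive and negative parts then gives $Rz=\sum_{j=1}^{l}t_j(z)$ with $t_j(z)\in T$ and $\|t_j(z)\|\le C\|z\|$. With $j$ uniformly random, $\xi=l\,t_j(z)$ satisfies (7). Since $V$ is compact, $F$ is finite.

*Conditional means.* Take any $\xi$ satisfying (7), write $\bar Q=\mathbb E\,Q(\xi)$, and define

$$
\alpha(z)=\mathbb E[\xi\mid z]\in S,\qquad \beta(z)=\tfrac12\mathbb E[Q(\xi)-\bar Q\mid z]\in S^\perp .
$$

Jensen's inequality and Lemma 2(a) give

$$
\mathbb E\,\Psi_0(\alpha,\beta)\le\mathbb E\|\xi\|^2+h(-\bar Q). \tag{14}
$$

By Lemma 2(b) and (c), the left side is continuous in $(\alpha,\beta)\in L^2\times L^1$.

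*Approximation.* The pair $(\alpha,\beta)$ can be approximated in $L^2\times L^1$ by bounded continuous pairs satisfying

$$
\mathbb E[\alpha]=0,\quad \mathbb E[\alpha z^\top]=R,\quad \mathbb E[\beta]=0,\quad \mathbb E[\beta z^\top]=0, \tag{15}
$$

even though the original $\beta$ may violate the last condition. To see this, let $\chi_t(z)$ have entries proportional to $\operatorname{sign}(z_j)\min\{(|z_j|-t)_+,1\}$, normalized so that $\mathbb E[\chi_tz^\top]=I$. Each entry has zero mean and $L^1$ norm at most $1/t$.

Start from centered, bounded, continuous approximations $\alpha'$ and $\beta'$. Subtract $(\mathbb E[\alpha'z^\top]-R)\chi_1$ from $\alpha'$, a small correction in $L^2$. Subtract $\mathbb E[\beta'z^\top]\chi_t$ from $\beta'$, a small correction in $L^1$ for large $t$. The resulting pair satisfies (15), and it satisfies (14) up to an arbitrarily small error. Denote it again by $(\alpha,\beta)$.

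*Finite $n$.* Let $\tilde\chi=(1,\chi_1^\top)^\top$ and $\tilde z_n=(1,z_n^\top)^\top$. Then $\Gamma_n=\mathbb E[\tilde\chi(z_n)\tilde z_n^\top]\to I$. Define

$$
\alpha_n=\alpha-\big(\mathbb E[\alpha(z_n)\tilde z_n^\top]-[\,0\ \ R\,]\big)\Gamma_n^{-1}\tilde\chi,\qquad
\beta_n=\beta-\mathbb E[\beta(z_n)\tilde z_n^\top]\,\Gamma_n^{-1}\tilde\chi .
$$

These converge uniformly to $\alpha$ and $\beta$, and they satisfy (15) exactly with $z_n$ in place of $z$.

With $\varepsilon=n^{-1/2}$, the point $\theta+\varepsilon\alpha_n(z_n)+\varepsilon^2\beta_n(z_n)$ is interior to $\operatorname{conv}\Theta$ for large $n$. Its rounding is feasible, satisfies (12), and has

$$
n\,\mathbb E\|e\|^2=\mathbb E\,\Psi_\varepsilon\big(\alpha_n(z_n),\beta_n(z_n)\big).
$$

The integrand is bounded by Lemma 2(c). Skorokhod's representation, Lemma 2(b) and Fatou's lemma bound the upper limit by $\mathbb E\,\Psi_0(\alpha,\beta)$. Together with (14), this gives $\limsup_n nM_n^{\rm loc}\le F$.

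## Appendix E

This appendix proves Thm. 3. Throughout, $\varepsilon=n^{-1/2}$ and transposes are not conjugated.

*Normalization and growth.* Multiply $f$ by $\lambda\exp(-c\,x^\top x)$ with $c$ large. This changes neither its zeros nor the rank of $G$ on $\Theta$, and it gives $\|f(a+\mathrm ib)\|\le Ce^{C\|b\|^2}$ for real $a,b$. By Cauchy's estimates, the first two derivatives obey bounds of the same form. Choose $\lambda>0$ so small that $\|GK^{1/2}\|\le1$ on $\mathbb R^k$.

The matrix $A=I-K^{1/2}G^\top GK^{1/2}$ then satisfies $0\le A\le I$ on $\mathbb R^k$, and

$$
\|A(a+\mathrm ib)\|\le1+C\|b\|e^{C\|b\|^2}\le e^{C(\|b\|+\|b\|^2)} .
$$

Write $\omega(b)=\exp\big(Cm(\|b\|+\|b\|^2)\big)$, enlarging $C$ as needed. Since $N=\sum_{j<m}K^{1/2}A^jK^{1/2}G^\top$, at $x=a+\mathrm ib$ we have

$$
\|N\|+\|\Delta\|\le Cm\,\omega(b),\qquad \|q(x)-x\|\le Cm^3\omega(b). \tag{16}
$$

Cauchy's estimates on polydiscs of radius $1/m$ bound the derivatives of $N$, $\Delta$ and $q$ of orders one to three by $Cm^6\omega(b)$. As $m\varepsilon\to0$, the quantity $\mathbb E[\omega(\varepsilon w')(1+\|w'\|^3)]$ is bounded for large $n$.

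*Unbiasedness.* By (16), the function $g$ in (11) is well defined and

$$
\|g(\bar y)-\bar y\|\le Cm^3. \tag{17}
$$

It is real because $w'$ is symmetric. By (9) and (17), its rounding has finite MSE at every $\theta$ once $n$ exceeds a threshold independent of $\theta$.

The law of $w+\mathrm iw'$ is invariant under multiplication by $e^{\mathrm it}$. Averaging over $t$, which (16) justifies, and using the mean value property gives

$$
\mathbb E\,g(\bar y)=\mathbb E\,q\big(\theta+\varepsilon(w+\mathrm iw')\big)=q(\theta).
$$

This equals $\theta$ on $\Theta$, where $f=0$. Rounding preserves the mean, so the estimator is unbiased.

*Expansion of $q$.* Fix a smooth point at which $G_0=G(\theta)$ has rank $k-d$. Expanding $f=0$ along $\Theta$ gives

$$
\ker G_0=S,\qquad D^2f(\theta)[u,u]=-G_0Q(u)\quad\text{for }u\in S. \tag{18}
$$

The powers $A(\theta)^m$ converge geometrically to the orthogonal projection onto $K^{-1/2}S$, which is $J^{1/2}BJ^{1/2}$. Hence, with $P=BJ$ and some $\tau\in(0,1)$,

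$$
N(\theta)G_0=I-K^{1/2}A(\theta)^mK^{-1/2}=I-P+O(\tau^m). \tag{19}
$$

The matrix $P$ maps into $S$, and $Pw\sim\mathcal N(0,B)$.

Let $x=\theta+u$. Write $\simeq$ when second-order Taylor polynomials in $u$ agree up to coefficients of size $O(m^C\tau^m)$, which decays faster than any power of $n$. By (19),

$$
x-\Delta\simeq\theta+Pu+r(u),
$$

where $r$ is homogeneous quadratic with coefficients $O(m^6)$. The parenthesis in (10) has the same second-order Taylor polynomial as $f(x-\Delta)$, and by (18)

$$
f(x-\Delta)\simeq G_0\big(r(u)-\tfrac12Q(Pu)\big).
$$

Multiplying by $N(x)$ and using (19) again,

$$
q(\theta+u)\simeq\theta+Pu+\tfrac12Q(Pu)+P\big(r(u)-\tfrac12Q(Pu)\big). \tag{20}
$$

The last term lies in $S$.

*The MSE.* Insert $u=\varepsilon(w+\mathrm iw')$ in (20), bound the remainder by the third derivatives, and average over $w'$. For a homogeneous quadratic $q_2$, the average of $q_2(w+\mathrm iw')$ is $q_2(w)-\mathbb E\,q_2(w')$. Since $\mathbb E\,Q(Pw')=H$,

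$$
\begin{aligned}
\varepsilon^{-1}\Pi(g-\theta)&=Pw+O\big(m^6\varepsilon(1+\|w\|^3)\big),\\
\varepsilon^{-2}\Pi^\perp(g-\theta)&=\tfrac12\big(Q(Pw)-H\big)+O\big(m^6\varepsilon(1+\|w\|^3)\big).
\end{aligned}
$$

On the event $\|w\|\le n^{1/10}$, both remainders and $g-\theta$ vanish uniformly. There, Lemma 2(c) gives $n\Psi(g-\theta)\le C(1+\|w\|^2)$. For each fixed $w$, Lemma 2(a) and (b) give

$$
\limsup_n n\Psi(g-\theta)\le\|Pw\|^2+h(-H).
$$

By (9), (17) and the Cauchy-Schwarz inequality, the complementary event contributes at most $Cn\exp(Cm^6-cn^{1/5})\to0$ to $n\,\mathbb E\,\Psi(g-\theta)$. Fatou's lemma now yields

$$
\limsup_n n\,\mathbb E\|\hat\theta_n-\theta\|^2\le\operatorname{tr}B+h(-H).
$$

Thms. 1(B) and 2 supply the matching lower bound.

## Appendix F

This appendix proves Thm. 4.

Rounding $\bar y$ is feasible and, for large $n$, unbiased. Its MSE is $\mathbb E\,\Psi(\varepsilon w)$ with $\varepsilon=n^{-1/2}$. By convexity and Lemma 1, $\Psi(\varepsilon w)/\varepsilon$ decreases to the directional derivative $2h(w)$ as $\varepsilon\downarrow0$ [21, Thm. 23.4]. It is integrable for small $\varepsilon$ by (9). Dominated convergence proves (A).

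Now consider any feasible unbiased estimator with finite MSE $M$ at $\theta$. Its mean under a parameter $x\in\mathbb R^k$ is

$$
\mu(x)=\mathbb E\Big[\hat\theta\,\exp\Big(\sqrt n\,(x-\theta)^\top Jw-\frac n2(x-\theta)^\top J(x-\theta)\Big)\Big].
$$

By the Cauchy-Schwarz inequality, $\mu$ extends to an entire function, can be differentiated under the expectation, and satisfies $\|\mu(x)\|\le Ce^{c\|x\|^2}$ with constants depending on the estimator and on $n$. Each entry of $\mu(x)-x$ is therefore an equation of $\Theta$.

In case (B), there is a unit vector $\nu\in S^\perp$ orthogonal to the gradient of every equation at $\theta$. Differentiating $\nu^\top(\mu(x)-x)$ along $\nu$ gives

$$
\mathbb E[(\nu^\top e)Z]=\frac1{\kappa\sqrt n},\qquad \kappa=\sqrt{\nu^\top J\nu},\qquad Z=\frac{\nu^\top Jw}{\kappa}\sim\mathcal N(0,1).
$$

Apply (3) where $|Z|\le t$ and the Cauchy-Schwarz inequality elsewhere to obtain

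$$
\frac1{\kappa\sqrt n}\le\frac{tM}{2\rho}+\sqrt M\,\big(\mathbb E[Z^2\mathbf 1_{|Z|>t}]\big)^{1/2}.
$$

Take $t=2\sqrt{\log n}$. If $M\le1$, the last term is $o(n^{-1/2})$, whereby $M\ge(\rho/\kappa-o(1))/\sqrt{n\log n}$. This proves (B).

In case (C), $\mu(x)=x$ on $\mathbb R^k$. Sufficiency and completeness of $\bar y$ give $\mathbb E[\hat\theta\mid\bar y]=\bar y$. By (4), the conditional MSE is then at least $\Psi(\bar y-\theta)$, which is what rounding $\bar y$ achieves. This proves (C).
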